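# A rigidity theorem for dynamic complementarity problems over cones with an arc of extreme rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a proper cone and $L$ a linear transformation. Given a continuous input $q(t)$, the dynamic complementarity problem asks for a $K$-increasing path $x$ such that $y=Lx+q$ stays in $K^*$ and $\int\langle y,dx\rangle=0$. Suppose that the extreme rays of $K$ contain a continuous arc, however short, and that $L$ is not block triangular for a splitting of $K$. We prove that every input has exactly one solution if and only if $L$ becomes self-adjoint and positive definite after a positive rescaling of the direct summands of $K$. Otherwise some $C^\infty$ input has two $C^\infty$ solutions. In particular, on an indecomposable non-polyhedral semialgebraic cone, exactly the self-adjoint positive definite transformations give unique solvability. A semialgebraic proper cone admits a nonempty open set of such uniquely solvable problems precisely when it is polyhedral. We also determine the Z-transformations that give unique solvability on an arbitrary symmetric cone.

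*MSC:* 90C33, 34A60, 52A21

*Keywords:* GUS-property, dynamic complementarity, Skorokhod problem, Z-transformations, contractive projections

## 1. Introduction

Let $V$ be a real inner product space of finite dimension $d$. Let $K\subseteq V$ be a proper cone (closed, convex, pointed, with nonempty interior) and $K^*$ its dual. For a linear map $L:V\to V$ and $q\in V$, the problem $\mathrm{LCP}(L,q)$ asks for $x$ with

$$x\in K,\qquad y:=Lx+q\in K^*,\qquad \langle x,y\rangle=0 .$$

If there is exactly one solution for each $q$, then $L$ has the GUS-property, and we write $Y(q)$ for the corresponding vector $y$.

In queueing networks, circuits and contact mechanics, $q$ varies with time and $x$ accumulates. An *input* is a continuous map $q:[0,1]\to V$ with $q(0)\in K^*$. The *dynamic complementarity problem* $\mathrm{DCP}(L,q)$ asks for a continuous map $x:[0,1]\to V$ such that

$$x(0)=0,\quad x(t)-x(s)\in K\ \ (s\le t),\quad y(t):=Lx(t)+q(t)\in K^*,\quad \int_0^1\langle y,dx\rangle=0. \tag{1}$$

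The name is due to Mandelbaum [12]. Probabilists know (1) as the Skorokhod problem in $K^*$ with reflection matrix $L$. An implicit time step for (1) is an LCP with the same $L$.

**Definition 1.** $L$ has the *dynamic GUS-property* (DGUS) on $K$ if $\mathrm{DCP}(L,q)$ has exactly one solution for every input $q$.

On the Lorentz cone, the GUS-property was characterized by Yang and Yuan [18] and by Balaji [1]. Balaji showed in particular that a Z-matrix $M$ on this cone has the GUS-property exactly when it is positive stable and $x^TMx\ge0$ on the boundary of the cone. On the non-negative orthant, positive stable Z-matrices even have the DGUS-property, by the theorem of Harrison and Reiman [9]. This suggests asking whether Balaji's matrices have it too.

More generally, Stewart [15] asked which matrices give uniqueness on a given closed convex cone, for the differential form of (1). The following results are known.

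- A self-adjoint positive definite $L$ works on every proper cone, because a linear change of variables turns (1) into normal reflection (Tanaka [16]).
- For polyhedral sets, Dupuis and Ishii [5] and Krejčí and Vladimirov [11] gave sufficient conditions that cover many non-symmetric matrices.
- The GUS-property is not sufficient on the orthant (Mandelbaum [12]; see [2]). Matrices of order two are treated by Stewart [15] and by Bass and Burdzy [3]. In order two, some non-symmetric matrices work for every cone [15].

We show that a single arc of extreme rays forces symmetry on the whole space. The terms used below are defined in Section 1.2.

- Suppose that the extreme rays of $K$ contain an arc and that $L$ is irreducible on $K$. Then the following are equivalent (Theorem 2).
  1. $L$ has the DGUS-property.
  2. No $C^\infty$ input has two $C^\infty$ solutions.
  3. $L$ has the GUS-property and $Y$ is nonexpansive in some norm.
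  4. $LD$ is self-adjoint and positive definite for some scaling $D$ of $K$.
- If $K$ is also indecomposable, then every $L$ is irreducible, and condition 4 says that $L$ itself is self-adjoint and positive definite. Hence for $d\ge3$ these are the only transformations that work on all proper cones.
- For a semialgebraic proper cone, the set of DGUS transformations has nonempty interior if the cone is polyhedral. Otherwise it lies in a proper linear subspace (Theorem 3).
- A Z-transformation on a symmetric cone has the DGUS-property if and only if it is positive stable and each non-polyhedral irreducible block is self-adjoint up to a scaling (Theorem 4).

The arc need not be smooth. It may lie in a three-dimensional face, and nothing is assumed about the rest of $K$. For a block whose cone has no arc of extreme rays, we obtain only the less explicit norm criterion of Theorem 1.

The proof has two parts. The first reduces the problem to the existence of a norm in which certain oblique projections are contractions. It adapts known ideas: the norms and projection systems of [5,11], time stepping [13], the geometrically shrinking counterexamples of [12,15], and a standard argument on bounded matrix semigroups (cf. [6]).

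The second part, Lemma 4 and Theorem 2, is the main contribution. It shows that these projections are all orthogonal for one inner product. This is akin to Kakutani's characterization of Euclidean space [10], which requires a contractive projection onto every hyperplane. Here a one-parameter family in an irreducible system suffices, because each hyperplane depends linearly on the direction of projection.

### 1.1. Notations

(i) $|\cdot|$ is the Euclidean norm and $L^T$ is the adjoint of $L$.

(ii) $\mathcal E=\mathcal E(K)$ is the set of unit vectors spanning extreme rays of $K$.

(iii) $\beta(a,b):=\langle a,Lb\rangle$. For a subspace $U$, put $U^\beta:=\{u:\beta(U,u)=0\}$.

(iv) For $n\in\mathcal E$ with $\beta(n,n)>0$, the projection along $n$ onto $(\mathbb Rn)^\beta$ is

$$\pi_nu:=u-\frac{\beta(n,u)}{\beta(n,n)}\,n .$$

(v) For $L\neq0$, put $\delta:=1/(2\|L\|)$ and $T_nu:=u-\delta\beta(n,u)\,n$.

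### 1.2. Properties of proper cones

**(PR1)** Each element of $K$ is a non-negative combination of elements of $\mathcal E$. Call $n\in\mathcal E$ *exposed* if $K\cap\hat n^\perp=\mathbb R_+n$ for some $\hat n\in K^*$. By Straszewicz's theorem [14, Theorem 18.6], the exposed vectors are dense in $\mathcal E$.

**(PR2)** Let $n$ be exposed and let $C$ be a compact subset of $\{v:\langle n,v\rangle>0\}$. Then $c\hat n+C\subseteq K^*$ for all large $c$. Indeed, the unit vectors of $K$ near $n$ have positive inner product with all of $C$, and $\langle\cdot,\hat n\rangle$ has a positive lower bound on the remaining unit vectors of $K$.

**(PR3)** There is $e\in K^*$ with $e+v\in K^*$ whenever $|v|\le1$. Then $|z|\le\langle e,z\rangle$ on $K$. So a path $x$ as in (1) has total variation at most $\langle e,x(1)\rangle$.

We write $K=K_1\oplus\dots\oplus K_r$ if $K$ is the sum of nonzero cones $K_i$ and $V$ is the direct sum of their spans $V_i$. The $V_i$ need not be orthogonal. Then $\mathcal E$ is the union of the sets $\mathcal E(K_i)$. The cone is *indecomposable* if it has no such splitting with $r\ge2$.

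**Definition 2.** $L$ is *reducible* on $K$ if $K=K_1\oplus K_2$ with $\beta(V_2,V_1)=0$. Otherwise it is *irreducible*.

**(PR4)** Let $P_i$ denote the orthogonal projection onto $V_i$. Repeated splitting gives $K=K_1\oplus\dots\oplus K_r$ such that $\beta(V_i,V_j)=0$ for $i>j$ and $L_i:=P_iL|_{V_i}$ is irreducible on $K_i$. We fix one such splitting and call the pairs $(L_i,K_i)$ the *irreducible blocks* of $L$.

**Definition 3.** A *scaling* of $K$ is a linear map for which every $n\in\mathcal E$ is an eigenvector with a positive eigenvalue. The cone $K$ is *curved* if $\mathcal E$ contains an arc, that is, an injective continuous image of a nondegenerate interval.

**(PR5)** The eigenspaces of a scaling split $K$, so a scaling of an indecomposable cone is a positive multiple of the identity. If $K$ is a direct sum of indecomposable cones, its scalings multiply each summand by a positive constant, and its splittings arise by grouping the summands.

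**(PR6)** If $K$ is semialgebraic, so are $\mathcal E$ and all direct summands of $K$. An infinite semialgebraic set contains an arc [17]. Hence a semialgebraic proper cone is either polyhedral or curved. The same holds for cones definable in any o-minimal structure on the real field, such as the exponential and power cones.

## 2. Results

We begin with two linear algebraic lemmas.

**Lemma 1.** *Let $L$ be invertible and irreducible. Let $R$ be a subspace such that each $n\in\mathcal E$ satisfies $n\in R$ or $\beta(n,R)=0$. Then $R=\{0\}$ or $R=V$.*

**Proof.** Put $V_1=\operatorname{span}(\mathcal E\cap R)$ and $V_2=\operatorname{span}(\mathcal E\setminus R)$. Then $V_1+V_2=V$ and $V_1\subseteq R$. Also $V_2\perp LR$, so $\dim V_2\le d-\dim R$. Hence $V_1=R$ and $V=V_1\oplus V_2$. If both summands were nonzero, they would split $K$ with $\beta(V_2,V_1)=0$. □

**Definition 4.** A norm $N$ on $V$ is *admissible* for $L$ if $L$ is invertible and, for all $n\in\mathcal E$ and $u\in V$,

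$$\beta(n,n)>0\quad\text{and}\quad N(\pi_nu)\le N(u).$$

**Lemma 2.** *Let $N$ be admissible.*

(i) *Let $U$ be spanned by elements of $\mathcal E$. Then $V=U\oplus U^\beta$, so $\beta$ is nondegenerate on $U$. Moreover, $N(u+w)\ge N(u)$ for $u\in U^\beta$ and $w\in U$.*

(ii) *Let $y^1,y^2\in K^*$ and $u=L^{-1}(y^1-y^2)$. There is a linear functional $\xi\le N$ with $\xi(u)=N(u)$ such that $\xi(z^1-z^2)\le0$ whenever $z^i\in K$ and $\langle z^i,y^i\rangle=0$ for $i=1,2$.*

**Proof.** (i) We may assume $U\ne\{0\}$. Take a basis of $U$ from $\mathcal E$ and let $T$ be the average of the corresponding projections $\pi_n$. Then $\ker(I-T)=U^\beta$, which has dimension $d-\dim U$. The range of $I-T$ lies in $U$ and therefore equals $U$. Since $T$ is an $N$-contraction, the Cesàro means of its powers converge to a contractive projection onto $\ker(I-T)$ along the range of $I-T$. This gives (i).

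(ii) Apply (i) to $U=\operatorname{span}\{n\in\mathcal E:\beta(n,u)=0\}$. By the Hahn–Banach theorem, there is $\xi\le N$ that vanishes on $U$ and has $\xi(u)=N(u)$. For $n\in\mathcal E$, the inequality $\xi(\pi_nu)\le N(u)=\xi(u)$ gives $\xi(n)\beta(n,u)\ge0$. Thus $\beta(n,u)\le0$ implies $\xi(n)\le0$, and $\beta(n,u)\ge0$ implies $\xi(n)\ge0$.

Now $z^1$ is a non-negative combination of vectors $n\in\mathcal E$ orthogonal to $y^1$. These satisfy $\beta(n,u)=-\langle n,y^2\rangle\le0$, so $\xi(z^1)\le0$. In the same way $\xi(z^2)\ge0$. □

### 2.1. A criterion for arbitrary proper cones

Let $\mathcal S$ be the set of finite products, including $I$, of the maps $T_n$ with $n$ exposed.

**Lemma 3.** *Let $L$ be invertible. Suppose that for each unit vector $u$ there is $S\in\mathcal S$ with $|Su|>2$. Then some $C^\infty$ input has two distinct $C^\infty$ solutions.*

**Proof.** Given $u$ and $S$, apply the factors of $S$ to $u$ one at a time, and delete those that fix the current vector. Each remaining factor $T_n$ acts on a vector $w$ with $\beta(n,w)\neq0$. These conditions and $|Su|>2$ are open in $u$.

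By compactness of the sphere, there are therefore $\eta>0$, an integer $\ell$ and a finite set $F$ of exposed vectors with the following property. The length of any nonzero vector can be at least doubled in at most $\ell$ steps $w\mapsto T_nw$, each with $n\in F$ and $|\beta(n,w)|\ge\eta|w|$.

Perform $k$ such doublings in succession, rescale so that the last vector has length one, and number the vectors backwards. Let $k\to\infty$ along a diagonal subsequence. We obtain $w_j\in V$ and $n_j\in F$ for $j\ge0$ such that

$$|w_0|=1,\quad w_j=T_{n_j}w_{j+1},\quad |\beta(n_j,w_{j+1})|\ge\eta|w_{j+1}|,\quad |w_j|\le C\theta^j,$$

where $\theta=2^{-1/\ell}$ and $C=(3/2)^\ell$. Put $\sigma_j=\delta\beta(n_j,w_{j+1})\neq0$, so that $w_j=w_{j+1}-\sigma_jn_j$.

For $u$ on the segment from $w_{j+1}$ to $w_j$, the vector $v=\operatorname{sgn}(\sigma_j)Lu/|w_{j+1}|$ satisfies $|v|\le2\|L\|$ and $\langle n_j,v\rangle\ge\eta/2$. By (PR2), there is a constant $c$, independent of $j$, such that

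$$c|w_{j+1}|\hat n_j+\operatorname{sgn}(\sigma_j)Lu\in K^* . \tag{2}$$

We construct $x^1,x^2,y^1,y^2$ on the intervals $I_j=[\frac1{j+2},\frac1{j+1}]$, starting from $x^1(0)=x^2(0)=0$. Each change below follows a line segment. It is parametrized by a rescaled copy of one smooth nondecreasing function that is constant near both endpoints.

On the second half of $I_j$, let $u$ move from $w_{j+1}$ to $w_j$.

- If $\sigma_j>0$, keep $x^1$ constant and increase $x^2$ by $\sigma_jn_j$. Set $y^2=c|w_{j+1}|\hat n_j$ and $y^1=y^2+Lu$.
- If $\sigma_j<0$, keep $x^2$ constant and increase $x^1$ by $|\sigma_j|n_j$. Set $y^1=c|w_{j+1}|\hat n_j$ and $y^2=y^1-Lu$.

By (2), both $y^i$ lie in $K^*$.

On the first half of $I_j$, keep both $x^i$ constant and interpolate $(y^1,y^2)$ between its prescribed values at the two ends. Both end values lie in $K^*\times K^*$ and satisfy $y^1-y^2=Lw_{j+1}$, so the same holds in between.

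The increments are summable, and the $k$-th derivatives of $x^i$ and $y^i$ on $I_j$ are $O((j+2)^{2k}\theta^j)$. So these functions extend smoothly to $t=0$ with value $0$. By construction, $\langle y^i,\dot x^i\rangle=0$ and $y^1-y^2=L(x^1-x^2)$. Hence $x^1$ and $x^2$ both solve (1) for $q=y^1-Lx^1$, and $x^1(1)-x^2(1)=w_0\ne0$. □

**Theorem 1.** *For a proper cone $K$, consider the following statements.*

(T1) *$L$ has the DGUS-property.*

(T2) *No $C^\infty$ input has two distinct $C^\infty$ solutions.*

(T3) *$L$ has the GUS-property, and $Y$ is nonexpansive in some norm.*

(T4) *$L$ has an admissible norm.*

*Then (T4) implies the other three statements. If $L$ is irreducible, all four are equivalent. For arbitrary $L$, each of (T1) and (T2) holds if and only if every irreducible block has an admissible norm.*

**Proof.** *(T4) ⟹ (T3).* Put $\|v\|_*=N(L^{-1}v)$. Let $(x^i,y^i)$ solve $\mathrm{LCP}(L,q^i)$ for $i=1,2$. With $u$ and $\xi$ as in Lemma 2(ii),

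$$\|y^1-y^2\|_*=\xi(u)=\xi\big(L^{-1}(q^1-q^2)\big)+\xi(x^1-x^2)\le\|q^1-q^2\|_* .$$

This gives uniqueness and nonexpansiveness.

For existence, write $z=z^+-z^-$ with $z^+\in K$, $z^-\in K^*$ and $z^+\perp z^-$. The map $z\mapsto z^--Lz^+$ is continuous and positively homogeneous, and it is injective by uniqueness. By invariance of domain, its range contains a neighborhood of $0$. Hence it is onto, which means that every LCP is solvable.

*(T4) ⟹ (T1).* Let $x^1,x^2$ solve (1) and put $u=x^1-x^2$. Use $t+\langle e,x^1(t)+x^2(t)\rangle$ as a new time variable. By (PR3), the $x^i$ become Lipschitz. Almost everywhere, $\dot x^i\in K$ and $\langle\dot x^i,y^i\rangle=0$.

Fix such an interior time $t$ at which $N(u)$ is also differentiable, and take $\xi$ from Lemma 2(ii) for $y^1(t),y^2(t)$. The non-negative function $N(u)-\xi(u)$ vanishes at $t$. So

$$\tfrac{d}{dt}N(u)=\xi(\dot x^1-\dot x^2)\le0 .$$

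Therefore $u\equiv0$.

For existence, put $q_i=q(i/m)$, $x_0=0$ and $x_i=x_{i-1}+z_i$, where $z_i$ solves $\mathrm{LCP}(L,q_i+Lx_{i-1})$. Let $y_i=q_i+Lx_i$. Fix $j<k$ and set

$$\omega=\max_{j\le i\le k}|q_i-q_j|,\qquad a=x_j+\omega L^{-1}e .$$

For $j<i\le k$, the vector $q_i+La=y_j+(q_i-q_j)+\omega e$ lies in $K^*$, so it is fixed by $Y$. Nonexpansiveness gives $N(x_i-a)\le N(x_{i-1}-a)$. Consequently

$$N(x_k-x_j)\le2\omega N(L^{-1}e).$$

The piecewise linear interpolants $x^{(m)}$ are thus bounded and equicontinuous, and by (PR3) their variations are bounded. A subsequence converges uniformly to a $K$-increasing path $x$, and $y=Lx+q$ lies in $K^*$. Since $\langle y_i,z_i\rangle=0$, along this subsequence

$$\int_0^1\langle y,dx\rangle=\lim\int_0^1\langle y,dx^{(m)}\rangle=\lim\sum_i\int_{(i-1)/m}^{i/m}\langle y-y_i,dx^{(m)}\rangle=0 .$$

So (T1) holds. Clearly (T1) implies (T2).

*(T2) or (T3) ⟹ (T4), for irreducible $L$.* Suppose $Lu=0$ with $u\ne0$, and choose $a\in K$ with $a+u\in K$. Then $a$ and $a+u$ solve $\mathrm{LCP}(L,-La)$, while $ta$ and $t(a+u)$ solve (1) for $q(t)=-tLa$. So $L$ is invertible under either hypothesis. We next find a norm $N$ in which $T_n$ is a contraction for each exposed $n$.

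Assume (T2). The vectors with bounded $\mathcal S$-orbit form a subspace $R$ that is invariant under $\mathcal S$. So $n\in R$ or $\beta(n,R)=0$ for each exposed $n$, and by density for each $n\in\mathcal E$. By Lemma 1, $R$ is $\{0\}$ or $V$. Lemma 3 excludes $R=\{0\}$. Take $N(u)=\sup_{S\in\mathcal S}|Su|$.

Assume instead (T3), with norm $\|\cdot\|_*$, and put $N(u)=\|Lu\|_*$. Let $n$ be exposed and suppose $s:=\delta\beta(n,u)>0$. For $q=c\hat n-sLn$ we have $Y(q)=c\hat n$. Since $\beta(n,T_nu)>0$, the vector $q+Lu=c\hat n+LT_nu$ lies in $K^*$ for large $c$, and so it is fixed by $Y$. Hence $N(T_nu)\le N(u)$. Replacing $u$ by $-u$ covers $s<0$, and $s=0$ is trivial.

In both cases, density shows that $T_n$ is a contraction for all $n\in\mathcal E$. Now

$$T_n^ku=u-\delta\beta(n,u)\sum_{j=0}^{k-1}\big(1-\delta\beta(n,n)\big)^j\,n ,$$

and $\beta(n,\cdot)\neq0$. Boundedness of these powers forces $\beta(n,n)>0$, and then $T_n^k\to\pi_n$. So $N$ is admissible.

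*Arbitrary $L$.* With the notation of (PR4), write $x=\sum x_i$ with $x_i\in V_i$. Problem (1) says that, for each $i$, the path $x_i$ solves the problem for $(L_i,K_i)$ with input $P_iq+\sum_{j>i}P_iLx_j$. If all blocks have admissible norms, we solve these problems uniquely for $i=r,\dots,1$ and obtain (T1).

Suppose that block $i$ has no admissible norm. Then it has two smooth solutions for some smooth input. Extend both by $x_j=0$ for $j\ne i$. For $j\neq i$, take $P_jq$ to be a large constant interior point of the dual of $K_j$ in $V_j$. This is possible because $q\mapsto(P_jq)_j$ is an isomorphism. Then (T2) fails for $L$. □

### 2.2. Necessary and sufficient conditions on curved cones

Let $W=\ker h$ be a hyperplane and $\gamma$ a continuous path in $\mathcal E$. We call $\gamma(t_0)$ a *crossing point* of $W$ if $h\circ\gamma$ takes both signs in every neighborhood of $t_0$.

The next lemma shows that a crossing point imposes a reciprocity law on all extreme vectors in $W$ that it can influence.

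**Lemma 4.** *Let $L$ have an admissible norm, and let $W$ be a hyperplane spanned by elements of $\mathcal E$. There are a set $\mathcal R\subseteq\mathcal E\cap W$ and weights $\lambda_n\ge0$ for $n\in\mathcal R$ with the following properties.*

(i) *Every crossing point of $W$ lies in $\mathcal R$ and has weight $1$.*

(ii) *If $n\in\mathcal R$, $m\in\mathcal E\cap W$ and $\beta(m,n)\neq0$, then $m\in\mathcal R$.*

(iii) *$\lambda_m\beta(m,n)=\lambda_n\beta(n,m)$ for all $m,n\in\mathcal R$.*

**Proof.** If there is no crossing point, take $\mathcal R=\emptyset$. Otherwise, use Lemma 2(i) to write $V=W\oplus\mathbb Ru_0$ with $\beta(W,u_0)=0$ and $N(u_0)=1$. Normalize $h$ by $h(u_0)=1$. Then

$$\beta(v,u_0)=b\,h(v),\qquad b:=\beta(u_0,u_0),$$

and $b\ne0$ because $Lu_0\neq0$.

We record the second-order growth of $N$ at $u_0$. For $z\in W$, define

$$E(z):=\inf\Big\{\liminf_{k\to\infty}\frac{N(u_0+\varepsilon_kz_k)-1}{\varepsilon_k^2}\ :\ \varepsilon_k\downarrow0,\ z_k\in W,\ z_k\to z\Big\}.$$

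By Lemma 2(i), $E$ takes values in $[0,\infty]$ and $E(0)=0$. For $m\in\mathcal E\cap W$, the contraction $\pi_m$ fixes $u_0$ and preserves $W$. Hence

$$E(\pi_mz)\le E(z). \tag{3}$$

Say that $m\in\mathcal E\cap W$ *has weight* $\lambda\in\mathbb R$ if

$$E(z+sm)\le E(z)+\lambda s\,\beta(m,z+sm)\qquad\text{for all }z\in W,\ s\in\mathbb R. \tag{4}$$

Let $\mathcal R$ be the set of vectors that have a weight. We claim that (4) implies

$$E(z+sm)=E(z)+\lambda\Big(s\beta(m,z)+\tfrac12s^2\beta(m,m)\Big). \tag{5}$$

Indeed, cut the segment from $z$ to $z+sm$ into equal pieces, apply (4) to each, and let the mesh tend to zero. This gives "$\le$" in (5). Traversing the segment backwards gives "$\ge$". Taking $z=0$ in (5) shows that the weight is unique and non-negative.

*Step 1: every crossing point $n=\gamma(t_0)$ has weight $1/b$.* By the intermediate value theorem, for each sufficiently small real $\tau$ there is $n(\tau)\in\mathcal E$ with $h(n(\tau))=\tau$. Choosing a parameter nearest to $t_0$ ensures that $n(\tau)\to n$ as $\tau\to0$.

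Fix $z$, $s$ and sequences $\varepsilon_k\downarrow0$ and $z_k\to z$ in $W$. For large $k$, put

$$a=\beta(n,z+sn),\qquad \tau_k=-\varepsilon_ka/b,\qquad n_k=n(\tau_k),\qquad v_k=u_0+\varepsilon_kz_k .$$

Then

$$\beta(n_k,v_k)=b\tau_k+\varepsilon_k\beta(n_k,z_k)=-\varepsilon_k\big(s\beta(n,n)+o(1)\big).$$

So $\pi_{n_k}v_k=v_k+\varepsilon_ks_kn_k$ with $s_k\to s$. We can rewrite this vector as $r_k(u_0+\varepsilon_kz_k')$, where

$$r_k=1-\varepsilon_k^2s_ka/b,\qquad z_k'=\frac{z_k+s_k(n_k-\tau_ku_0)}{r_k}\in W,\qquad z_k'\to z+sn .$$

Since $\pi_{n_k}$ is a contraction and $N(v_k)\to1$,

$$N(u_0+\varepsilon_kz_k')\le N(v_k)/r_k=N(v_k)+\varepsilon_k^2\big(sa/b+o(1)\big).$$

Subtract $1$, divide by $\varepsilon_k^2$, and take the lower limit and then the infimum over the sequences. This gives (4) for $n$ with $\lambda=1/b$. In particular, $b>0$.

*Step 2: weights propagate.* Let $n$ have weight $\lambda$, and let $m\in\mathcal E\cap W$ satisfy $\beta(m,n)\ne0$. Given $z$ and $s$, put

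$$t=-\beta(m,z+sm)/\beta(m,n).$$

Then $\pi_m(z+tn)=z+sm+tn$, so (3) gives $E(z+sm+tn)\le E(z+tn)$. Expand both sides by (5) in the direction $n$ and cancel the common finite terms. The result is

$$E(z+sm)\le E(z)-\lambda ts\,\beta(n,m)=E(z)+\lambda\frac{\beta(n,m)}{\beta(m,n)}\,s\,\beta(m,z+sm).$$

Thus $m$ has weight $\lambda\beta(n,m)/\beta(m,n)$, which proves (ii).

Since weights are unique, Step 2 also proves (iii) when $\beta(m,n)\neq0$ or $\beta(n,m)\neq0$. In the remaining case (iii) is trivial. Multiplying all weights by $b$ gives (i). □

We can now prove the main theorem.

**Theorem 2.** *Let $K$ be a curved proper cone and let $L$ be irreducible on $K$. Then each of (T1)–(T4) is equivalent to:*

(T5) *$LD$ is self-adjoint and positive definite for some scaling $D$ of $K$.*

*In particular, on an indecomposable curved proper cone, a linear transformation has the DGUS-property if and only if it is self-adjoint and positive definite.*

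**Proof.** Assume (T5). Then $Q(a,b)=\beta(D^{-1}a,b)$ is an inner product, and $\beta(n,\cdot)$ is a positive multiple of $Q(n,\cdot)$ for each $n\in\mathcal E$. So every $\pi_n$ is a $Q$-orthogonal projection, and (T4) holds.

By Theorem 1, it remains to derive (T5) from (T4). We apply Lemma 4 to many hyperplanes through one subspace of codimension three and match the resulting weights.

*Step 1: choice of the subspace.* Among all arcs $\gamma:J\to\mathcal E$, choose one whose span $A$ has least dimension. Every subarc then spans $A$. A plane contains at most two extreme rays of $K$, so $\dim A\ge3$. We will repeatedly use the following consequence.

> $(*)$ If a subspace does not contain $A$, then the set of $t$ for which it contains $\gamma(t)$ is closed and nowhere dense in $J$.

Put $A_0=A$. As long as $A_{i-1}\ne V$, Lemma 1 provides $p_i\in\mathcal E\setminus A_{i-1}$ with $\beta(p_i,A_{i-1})\ne0$, and we put $A_i=A_{i-1}\oplus\mathbb Rp_i$. This process stops at $A_k=V$, where $k=d-\dim A$.

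Let $p_{k+1},\dots,p_{d-3}$ be $\dim A-3$ linearly independent points of the arc, and put

$$U=\operatorname{span}\{p_1,\dots,p_{d-3}\}.$$

Then $\dim V/U=3$ and $U+A=V$.

For each $i$, either $\beta(p_i,A)\neq0$, or there is an index $j(i)<i$ with $\beta(p_i,p_{j(i)})\ne0$. By $(*)$, we may shrink $J$ so that in the first case $\beta(p_i,\gamma(t))\ne0$ for all $t\in J$. Define continuous functions on $J$ recursively, in these two cases respectively, by

$$\lambda_i(t)=\frac{\beta(\gamma(t),p_i)}{\beta(p_i,\gamma(t))},\qquad\lambda_i(t)=\lambda_{j(i)}(t)\,\frac{\beta(p_{j(i)},p_i)}{\beta(p_i,p_{j(i)})}. \tag{6}$$

Suppose that a hyperplane $W\supseteq U$ is spanned by elements of $\mathcal E$ and has $\gamma(t)$ as a crossing point. By Lemma 4 and induction on $i$, each $p_i$ lies in the set $\mathcal R$ of $W$ and has weight $\lambda_i(t)$.

*Step 2: there are enough such hyperplanes.* We prove two claims.

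(a) For a dense set of pairs $(s,t)\in J^2$, the subspace $U+\mathbb R\gamma(s)+\mathbb R\gamma(t)$ is a hyperplane with crossing points $\gamma(s)$ and $\gamma(t)$.

(b) Let $m\in\mathcal E\setminus U$. For a dense set of $t\in J$, the subspace $U+\mathbb Rm+\mathbb R\gamma(t)$ is a hyperplane with crossing point $\gamma(t)$.

For a subinterval $I\subseteq J$, choose three points of $\gamma(I)$ that are independent modulo $U$, and let $c_I$ be their sum. A nonzero functional $h$ that vanishes on $U$ and at $c_I$ takes both signs on $\gamma(I)$. By $(*)$, the closures in $I$ of $\{h\circ\gamma>0\}$ and $\{h\circ\gamma<0\}$ cover $I$. Since $I$ is connected, these closures meet. So $\ker h$ has a crossing point in $\gamma(I)$.

By $(*)$, each nonempty open subset of $J^2$ contains a box $I\times I'$ on which $\gamma(s)$ and $\gamma(t)$ are independent modulo $U$. Since $\dim V/U=3$, some nonzero $h$ vanishes on $U$, $c_I$ and $c_{I'}$. Its kernel has crossing points in $\gamma(I)$ and in $\gamma(I')$, and it is spanned by these two points and $U$. This proves (a).

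For (b), take $I$ such that $\gamma(I)$ avoids $U+\mathbb Rm$, and use $m$ in place of $c_{I'}$.

*Step 3: a symmetric form.* For the pairs in (a), Lemma 4 and Step 1 give

$$\beta(\gamma(s),\gamma(t))=\beta(\gamma(t),\gamma(s)),\qquad\lambda_i(s)=\lambda_i(t)\geq0.$$

By continuity, $\beta$ is symmetric on $A$ and each $\lambda_i$ is constant. By (6), $\lambda_i=1$ for $i>k$. Lemma 4(iii) and density also give

$$\lambda_i\beta(p_i,p_j)=\lambda_j\beta(p_j,p_i),\qquad\lambda_i\beta(p_i,a)=\beta(a,p_i)\quad(a\in A).$$

Define a linear map $\Delta$ by $\Delta|_A=I$ and $\Delta p_i=\lambda_ip_i$. The relations above say that

$$Q(a,b):=\beta(\Delta a,b)$$

is symmetric on $V$. Note also that $(\Delta-I)V\subseteq U$.

*Step 4: every $m\in\mathcal E$ is an eigenvector of $\Delta$.* Use (a) if $m\in U$, and (b) otherwise. For a dense set of $t$, we get a hyperplane that contains $U$ and $m$, is spanned by elements of $\mathcal E$, and has crossing point $\gamma(t)$.

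Since $\beta(m,m)>0$, either $\beta(m,U)\ne0$, or $\beta(m,\gamma(t))\ne0$ on an open dense set of $t$. So for a dense set of $t$, Lemma 4(ii) gives $m$ a weight $\mu_t\ge0$ in that hyperplane.

Let $v$ be $\gamma(t)$ or one of the $p_i$. By Lemma 4(iii), $\mu_t\beta(m,v)=Q(v,m)=Q(m,v)$. Therefore

$$\beta(\Delta m-\mu_tm,\,v)=0\qquad\text{for all }v\in U+\mathbb R\gamma(t). \tag{7}$$

If $\beta(m,U)\ne0$, then (7) restricted to $U$ shows that $\mu_t=\mu$ does not depend on $t$. The subspaces in (7) together span $V$, and $L$ is invertible. Hence $\Delta m=\mu m$.

If $\beta(m,U)=0$, then (7) gives $\beta(\Delta m-m,U)=0$. But $\Delta m-m\in U$, and $\beta$ is nondegenerate on $U$ by Lemma 2(i). Hence $\Delta m=m$.

In both cases the eigenvalue is non-negative.

*Step 5: positivity.* Let $R=\ker\Delta$. Suppose $n\in\mathcal E$ has eigenvalue $\mu>0$. For $r\in R$,

$$\mu\beta(n,r)=Q(n,r)=Q(r,n)=0.$$

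So Lemma 1 applies to $R$. Since $\Delta|_A=I$, we get $R=\{0\}$. Thus $\Delta$ is a scaling, and $H:=\Delta^TL$ is self-adjoint and invertible.

Take a basis $n_1,\dots,n_d$ of $V$ from $\mathcal E$, and let $T$ be the average of the $\pi_{n_i}$. Then

$$I-T=GH,\qquad G:=\frac1d\sum_{i=1}^d\frac{n_in_i^T}{Q(n_i,n_i)} .$$

Here $G$ is positive definite, so $GH$ is similar to $G^{1/2}HG^{1/2}$. If $H$ had a negative eigenvalue, then $T$ would have an eigenvalue greater than $1$. This is impossible because $T$ is an $N$-contraction. So $H$ is positive definite.

With $D=\Delta^{-1}$ we have $LD=D^THD$, which proves (T5). The last assertion of the theorem follows from (PR5). □

**Remark.** Approximating the cone does not restore uniqueness. Let $K$ be curved, and let $L$ be invertible and irreducible and fail (T5). The proof of Theorem 1 shows that the hypothesis of Lemma 3 holds. By compactness, finitely many products witness it.

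As proper cones $K'$ converge to $K$, each exposed vector $n$ of $K$ is a limit of exposed vectors of $K'$. To see this, minimize $\langle\hat n,\cdot\rangle$ over a base of $K'$ and use (PR1). So the hypothesis of Lemma 3 persists. Hence the DGUS-property fails for all $(L',K')$ sufficiently near $(L,K)$, including those with $K'$ polyhedral.

### 2.3. Semialgebraic cones

**Theorem 3.** *Let $K$ be a semialgebraic proper cone.*

(i) *$L$ has the DGUS-property if and only if every irreducible block with a non-polyhedral cone satisfies (T5), and every irreducible block with a polyhedral cone has an admissible norm.*

(ii) *If $K$ is not polyhedral, all DGUS transformations lie in one proper linear subspace of the space of linear maps on $V$.*

(iii) *If $K$ is polyhedral, every self-adjoint positive definite $S$ has a neighborhood consisting of DGUS transformations.*

**Proof.** Part (i) follows from (PR6) and Theorems 1 and 2.

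(ii) Fix an arc in $\mathcal E$ with span $A$, so that $\dim A\ge3$. Let $L$ have the DGUS-property. By connectedness, the arc lies in a single irreducible block, and in a single eigenspace of the scaling given by (T5) for that block. So $\beta$ is symmetric on $A$. This is a nontrivial linear condition on $L$.

(iii) Measure lengths by the inner product $\langle\cdot,S\cdot\rangle$, so that the projections associated with $S$ are orthogonal. A *word* $w$ is a finite sequence in the finite set $\mathcal E$. Let $U(w)$ be its span, and call $\dim U(w)$ its *rank*. Let $\Pi_w^L$ be the product of its projections for $L$, applied in order. We prove the following by induction on $k$, the case $k=0$ being trivial.

(A) There is $\theta_k<1$ such that $\Pi_w^S$ has norm at most $\theta_k$ on $U(w)$, for all words of rank at most $k$.

(B) As $L\to S$, we have $\Pi_w^L\to\Pi_w^S$ uniformly over words of rank at most $k$.

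Call a word of rank $k$ *minimal* if deleting its last letter lowers the rank. Every word of rank $k$ with span $U$ consists of $j\ge1$ minimal words with span $U$, followed by a possibly empty word of lower rank.

Consider a minimal word $(w',m)$ with span $U$. On $U$, its product for $S$ has the form $\pi_m(B\oplus I)$. Here $B$ acts on $U(w')$ with $\|B\|\le\theta_{k-1}$, and $I$ acts on the orthogonal complement of $U(w')$ in $U$. A vector of $U$ whose length is preserved by such a map is orthogonal to $U(w')$ and to $m$, so it is zero. Compactness of the set of such $B$ and finiteness of $\mathcal E$ give (A).

By the induction hypothesis, the errors $\|\Pi_w^L-\Pi_w^S\|$ for minimal words and for words of lower rank are bounded by some $\varepsilon(L)$ that tends to $0$. For $L$ near $S$, all minimal words of rank $k$ therefore have norm at most a fixed $\theta<1$ on their spans. Telescoping bounds the error on $U$ for a general word by $C(1+j\theta^{j-1})\varepsilon(L)$, which tends to $0$ uniformly in $j$.

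On the complement $U^\beta$, the product $\Pi_w^L$ is the identity. Since $U^\beta$ tends to the orthogonal complement of $U$, and there are finitely many $U$, we obtain (B).

Taking $k=d$, we see that $N(u)=\sup_w|\Pi_w^Lu|$ is an admissible norm for all $L$ near $S$. Theorem 1 completes the proof. □

### 2.4. Z-transformations

Let $K$ be the symmetric cone of a Euclidean Jordan algebra $V$. Write $V$ as the orthogonal sum of its simple ideals $V_1,\dots,V_s$, and write $L=[L_{ij}]$ accordingly. The cone of each $V_i$ is semialgebraic and indecomposable, and it is polyhedral only when $\dim V_i=1$; see [7].

By (PR5), the irreducible blocks of $L$ correspond to the strongly connected components of the directed graph with an edge $j\to i$ whenever $L_{ij}\ne0$. Call a component *curved* if it contains an index $i$ with $\dim V_i>1$.

**Definition 5** ([8]). $L$ is a *Z-transformation* on $K$ if $\langle y,Lx\rangle\le0$ for all orthogonal pairs $x,y\in K$.

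**Theorem 4.** *A Z-transformation $L$ on a symmetric cone has the DGUS-property if and only if both of the following hold.*

(Z1) *$L$ is positive stable.*

(Z2) *For each curved component $C$, there are numbers $\mu_i>0$ such that $\mu_jL_{ij}=\mu_iL_{ji}^T$ for all $i,j\in C$.*

**Proof.** The spectrum of $L$ is the union of the spectra of its irreducible blocks. By Theorem 1, it suffices to consider one block $L_C$.

Let $C$ be curved. Condition (Z2) says that $S=L_CD$ is self-adjoint for the scaling $D=\operatorname{diag}(\mu_iI)$. In that case $L_C$ is similar to $D^{-1/2}SD^{-1/2}$. So $L_C$ is positive stable exactly when $S$ is positive definite, and Theorem 2 applies.

If $C$ is not curved, then $L_C$ is an ordinary Z-matrix on an orthant. For such matrices, the GUS-property, positive stability, and the existence of $v>0$ with $L_Cv>0$ are equivalent [4]. Given such a $v$, the norm $\max_i|u_i|/v_i$ is admissible, because the $i$-th projection replaces $u_i$ by $-\sum_{j\ne i}L_{ij}u_j/L_{ii}$. This recovers the result of [9]. Conversely, the DGUS-property of $L_C$ implies its GUS-property by Theorem 1. □

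Our first example answers the question about Balaji's matrices raised in the introduction. The second shows that the obstruction can involve all factors of the cone at once.

**Example 1.** On the Lorentz cone $\mathcal K^3\subset\mathbb R^3$, let

$$M=\begin{bmatrix}1&0&0\\0&1&\varepsilon\\0&-\varepsilon&1\end{bmatrix},\qquad\varepsilon\ne0 .$$

This is a positive stable Z-matrix on $\mathcal K^3$ with $x^TMx=|x|^2$. It satisfies the criterion of [1, Theorem 4] and has the GUS-property. By Theorem 2, however small $\varepsilon$ is, some $C^\infty$ input has two $C^\infty$ solutions. Moreover, $Y$ is not nonexpansive in any norm.

**Example 2.** Let $K=\mathcal K^3\times\mathbb R_+\times\mathbb R_+$, $e_0=(1,0,0)^T$ and $0<\varepsilon<\frac14$. Put

$$M=\begin{bmatrix}I_3&-\varepsilon e_0&-\varepsilon e_0\\-\varepsilon e_0^T&1&-\varepsilon\\-2\varepsilon e_0^T&-\varepsilon&1\end{bmatrix}.$$

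Then $M$ is an irreducible Z-matrix on $K$ whose symmetric part is positive definite. Deleting any one of the three factors leaves a matrix that satisfies (T5), and hence has the DGUS-property. Replacing $\mathcal K^3$ by its axis leaves a positive stable Z-matrix on $\mathbb R^3_+$, which also has the DGUS-property.

For $M$ itself, (Z2) would require $\mu_1=\mu_2=\mu_3$ and $\mu_3=2\mu_1$. So $M$ does not have the DGUS-property on $K$.
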